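# The State-Free Price of Learning a Q\*-Prior: Meta-Regret K^{4/5} with Known Covariance, Linear without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study meta-reinforcement learning over $K$ tasks whose optimal action-value functions are linear in $M$ features, with coefficients drawn from a shared Gaussian prior. Existing meta-regret bounds for such priors grow with the number of states. We determine the best exponent of $K$ achievable without that dependence, against the Bayes-optimal oracle, when tasks share their dynamics. If the prior covariance is known, the exponent is exactly $4/5$. The upper bound holds for any number of states and actions, needs only two episodes per task, and assumes no Bellman completeness, coverage or action gap. If the covariance is unknown, the exponent is $1$: meta-regret stays linear for exponentially many tasks, even when the covariance is nearly isotropic. We also give problems that polynomially many short tasks solve, although a single task requires exponentially many episodes. The upper bound rests on the observation that the cross-task covariance of consecutive rewards reveals the mean feature of the optimal action.

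## 1. Introduction

An agent that faces many related decision problems should learn what they have in common. Zhou, Chen and Chen (2025) proposed a simple model for this. Task $k$ has optimal action-value function $\Phi_h(s,a)\theta_h^{(k)}$, where $\theta_h^{(k)}\sim\mathcal N(\theta_h^*,\Sigma_h^*)$, and the agent competes with an oracle that knows this prior. For $K$ tasks of $N$ episodes, they state meta-regret bounds of $\tilde O(H^4S^{3/2}\sqrt{ANK})$ with known covariance and $\tilde O(H^4S^{3/2}\sqrt{AN^3K})$ with unknown covariance.

Both bounds involve the number of states $S$. Yet features are used because $S$ is enormous, and in their recommendation example it is exponential in the horizon. This paper asks whether a $Q^*$-prior can be learned at a cost governed by the number of features instead. The answer depends on the distinction between their two algorithms, known versus unknown covariance. What is a factor $N$ in their bounds becomes the boundary between polynomial and exponential learning.

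**Challenges.** The usual way to learn a prior is to estimate each task's parameter and average. With only a linear $Q^*$, solving even one task can take exponentially many episodes, so the prior must be learned without solving any task. Lower bounds meet the opposite difficulty. Random variation between tasks leaks information about optimal actions, and a hard instance must cancel this leak exactly.

**Our Contributions.**

- **State-free learning of the prior.** With known covariance and dynamics, we obtain meta-regret $\mathrm{poly}\cdot K^{4/5}$ against the Bayes-optimal oracle, independent of $S$ and $A$ (Theorem 1). With unknown dynamics, any prior-informed algorithm keeps its regret guarantee at the same additive cost (Theorem 2).
- **An exponential barrier for unknown covariance.** Every learner has linear meta-regret for exponentially many tasks, even with known dynamics and polynomially many actions (Theorem 3).
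- **An exponential benefit from many tasks.** Polynomially many two-episode tasks can achieve what exponentially many episodes of one task cannot (Theorem 4).
- **A sharp exponent.** The exponent $4/5$ is optimal, so no state-free $\sqrt K$ bound exists (Theorem 5).

The results are statistical. We make no claim about running time and have not optimized the polynomial factors.

### 1.1 Related Work and Our Distinctions

**Learned priors.** Kveton et al. (2021), Basu et al. (2021) and Bastani et al. (2022) learn priors for bandits, and the last of these introduced prior alignment and widening. Simchowitz et al. (2021) bound the effect of a wrong prior in general decision problems, and note that estimating it may be much harder beyond bandits. Rimon et al. (2022) learn Bayes-optimal behavior by density estimation from given training tasks. *Here task parameters are unobserved and may be impossible to estimate.*

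**Linear $Q^*$-realizability.** A single task is exponentially hard (Weisz et al. 2021), even with a constant gap (Wang et al. 2021) or few actions (Weisz et al. 2022). Positive results add resources such as state revisits with a gap (Li et al. 2021) or expert queries with resets (Amortila et al. 2022). *We show that variation between tasks supplies enough information about optimal actions, provided its covariance is known.* The earlier lower bounds have no task variation, which by Theorem 1 can destroy their hardness.

**Task diversity.** Xu et al. (2024) show that diverse tasks make myopic exploration efficient under Bellman completeness. *Our separation holds against all single-task algorithms, and our upper bound needs no completeness.*

**Borrowed tools.** Correcting returns by a perturbed-choice term follows Hotz and Miller (1993), and the convex fitting step follows Berthet et al. (2020). Training one period at a time follows Ross and Bagnell (2010). Our hard instance uses the geometric termination of Wang et al. (2021) and, like Weisz et al. (2022), tensor features of a hidden sign vector. The cancellation uses the classical fact that inverting a root of a Gaussian moving average preserves its law up to scale (Brockwell and Davis 1991).

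## 2. Problem Formulation with Q\*-Priors

### 2.1 Model Setup

Tasks share finite state and action sets, an initial distribution, transition kernels $P_h$, and known row features $\Phi_h(s,a)\in\mathbb R^{1\times M}$ for $h\in[H]$. Write
$$V_h(s;w)=\max_a\Phi_h(s,a)w,\qquad V_{H+1}=0 .$$
Each task draws $\theta_h\sim\mathcal N(\theta_h^*,\Sigma_h^*)$, independently across periods and tasks. Its optimal action-value function is $\Phi_h\theta_h$. By the Bellman equation, this means that its mean reward is
$$R_h^\theta(s,a)=\Phi_h(s,a)\theta_h-\mathbb E_{s'\sim P_h(\cdot|s,a)}V_{h+1}(s';\theta_{h+1}).\tag{1}$$
Observed rewards add independent $\mathcal N(0,\beta)$ noise, with known $\beta\in(0,1]$. Tasks arrive in sequence and last $N$ episodes each.

Zhou et al. allow task-dependent dynamics and leave their joint law with $\theta$ unspecified. We fix this law by sharing the dynamics and making the periods independent. We also use Gaussian rather than bounded rewards, since a Gaussian $Q^*$ is unbounded.

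### 2.2 The Bayes-Optimal Oracle

A *within-task algorithm* $\mathsf A$ chooses a Markov policy before each episode from the current task's history. Its regret is the expected sum, over all steps, of the gaps $V_h(s_h;\theta_h)-\Phi_h(s_h,a_h)\theta_h$. Let $\mathrm{Reg}_m(\mathsf A)$ be this regret averaged over a task with prior mean $m=(m_h)$ and covariances $(\Sigma_h^*)$. The *meta-regret* of a learner is
$$\mathcal R_{K,N}=\big(\text{expected total regret over }K\text{ tasks}\big)-K\inf_{\mathsf A}\mathrm{Reg}_{\theta^*}(\mathsf A).$$
Thompson sampling with the true prior is one choice of $\mathsf A$. Upper bounds on $\mathcal R_{K,N}$ therefore also bound the meta-regret of Zhou et al.

## 3. Learning Q\*-Priors: The Stein Prior Alignment Algorithm

**Additional notation.** Every finite subset of $\mathbb R^M$ has a *barycentric spanner*: at most $M$ members that express every member with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008). Let $q_h(\cdot|s)$ be uniform on actions whose features form a spanner at $s$. For all $w$,
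$$\max_a|\Phi_h(s,a)w|\le M\,\mathbb E_{a\sim q_h(\cdot|s)}|\Phi_h(s,a)w|.\tag{2}$$
For a distribution $\Pi$ over policies, define the *alignment loss*
$$\mathcal L(m;\Pi)=\sum_h\mathcal L_h(m;\Pi),\qquad \mathcal L_h(m;\Pi)=\mathbb E_{s_h\sim\Pi,\;a\sim q_h}|\Phi_h(s_h,a)(m_h-\theta_h^*)|.$$
A *prefix* for period $l$ is a randomized rule for acting in periods $1,\dots,l-1$ that ignores the current task's rewards. Each use of a prefix is an independent draw. Let $\mathrm{proj}$ denote projection onto the unit ball, and fix a sample size $n\ge2$.

**Algorithm description.** By (1), rewards in periods $l-1$ and $l$ share only the parameter $\theta_l$. One contains $V_l(\cdot;\theta_l)$ and the other is linear in $\theta_l$. Stein's lemma converts their covariance into the mean of $\nabla V_l$, which is the mean feature of the optimal action. Algorithm 1 finds a Gaussian sampling rule with this mean feature.

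**Algorithm 1: Calibrate$(\rho,l)$**, for a prefix $\rho$ and $l\ge2$.

1. For $i=1,\dots,n$, take two fresh tasks.
   - In one episode of the first task, play $\rho$ and record the reward $u_i$ of period $l-1$.
   - In another episode of that task, play $\rho$ and then $q_l$. Record the reward $r_i$ of period $l$ and $x_i=(\Sigma_l^*)^{1/2}\Phi_l(s_l,a_l)^\top$.
   - In the second task, play $\rho$ and record the reward $u_i'$ of period $l-1$.
2. Set
$$\hat\zeta=\Big(\sum_ix_ix_i^\top+\sqrt n\,I\Big)^{-1}\sum_ix_i(u_i'-u_i)r_i,\qquad \hat\psi=\mathrm{proj}\big((\Sigma_l^*)^{-1/2}\hat\zeta\big).$$
3. Set $\vartheta^1=0$. For $i=1,\dots,n$, reach a state $s$ of period $l$ using $\rho$, draw $g\sim\mathcal N(0,\Sigma_l^*)$, let $a$ be greedy for $\vartheta^i+g$, and set
$$\vartheta^{i+1}=\mathrm{proj}\big(\vartheta^i-n^{-1/2}(\Phi_l(s,a)^\top-\hat\psi)\big).$$
4. Return one of $\vartheta^1,\dots,\vartheta^n$ uniformly at random.

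Rolling out the calibrated rules, and adding back their perturbations, gives a nearly unbiased observation of $\Phi_h\theta_h^*$. No value estimate is passed between periods, so errors add instead of multiplying.

**Algorithm 2: Evaluate$(\Pi)$.** For each $h\in[H]$:

1. Let $\rho$ follow a policy drawn from $\Pi$ before period $h$, and $q_h$ in period $h$.
2. For $l=h+1,\dots,H$, compute $\vartheta_l=\mathrm{Calibrate}(\rho,l)$. Extend $\rho$ to period $l$ by acting greedily for $\vartheta_l+g_l$, with fresh $g_l\sim\mathcal N(0,\Sigma_l^*)$.
3. Play $\rho$ once in each of $n$ fresh tasks. In the $i$th, record $\phi_i=\Phi_h(s_h,a_h)$ and
$$Z_i=\sum_{l\ge h}r_l+\sum_{l>h}\Phi_l(s_l,a_l)g_l .$$
4. With $\mathrm{sgn}(0)=1$, set $\hat{\mathcal L}_h(m)=\max_w\frac1n\sum_i\mathrm{sgn}(\phi_iw)(\phi_im_h-Z_i)$.

Return the convex function $\hat{\mathcal L}=\sum_h\hat{\mathcal L}_h$.

**Algorithm 3: Stein Prior Alignment**, for a map $m\mapsto\Pi(m)$.

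1. Let $\mathcal B_1$ be the product of $H$ unit balls, and let $J=\lceil3MH\log n\rceil$.
2. For $j=1,\dots,J$, let $m^j$ be the centroid of $\mathcal B_j$ and $\hat{\mathcal L}^j=\mathrm{Evaluate}(\Pi(m^j))$. Take a subgradient $v$ of $\hat{\mathcal L}^j$ at $m^j$, and set $\mathcal B_{j+1}=\{m\in\mathcal B_j:v\cdot(m-m^j)\le0\}$.
3. Return the $\hat m=m^j$ that minimizes $\hat{\mathcal L}^j(m^j)$.

The learner uses $\hat m$ as its prior mean in all remaining tasks.

## 4. Theory: Meta-Regret Analysis

We use normalized forms of the two assumptions of Zhou et al.

**Assumption 1.** For all $h$, $\underline\lambda I\preceq\Sigma_h^*\preceq I$, where $\underline\lambda>0$.

**Assumption 2.** For all $(h,s,a)$, $\|\Phi_h(s,a)\|\le1$ and $\|\theta_h^*\|\le1$.

**Upper bounds.**

**Theorem 1 (Known covariance).** *Let Assumptions 1–2 hold and $N\ge2$. If the covariances and dynamics are known, some learner satisfies*
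$$\mathcal R_{K,N}\le\tilde O\!\left(\frac{N^2H^5M^5}{\sqrt{\beta\underline\lambda}}\,K^{4/5}\right).\tag{3}$$
*The hidden factors do not involve $S$ or $A$.*

**Theorem 2 (Unknown dynamics).** *Let Assumptions 1–2 hold and $N\ge2$. Let $\{\mathsf A(m):m\in\mathcal B_1\}$ be any family of within-task algorithms. Some learner that knows the covariances, but neither the prior mean nor the dynamics, has expected total regret at most $K\sup_m\mathrm{Reg}_m(\mathsf A(m))$ plus the right side of (3).*

**Lower bounds.** A *problem of size $\kappa$* consists of known dynamics, known features and a finite family of priors satisfying Assumptions 1–2, with $\beta=1$ and $M,H,A,1/\underline\lambda\le\kappa^{C}$. The next three theorems hold for universal constants $c,C>0$ and all large integers $\kappa$. In each, the bound holds for every learner under some prior in the family.

**Theorem 3 (Unknown covariance).** *There is a problem of size $\kappa$ on which*
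$$\mathcal R_{K,N}\ge\kappa^{-C}KN\quad\text{whenever }KN\le e^{c\kappa}.$$
*All its covariances satisfy $\|\Sigma_h^*/\sigma^2-I\|\le\kappa^{-42}$ for a known $\sigma$.*

**Theorem 4 (Few tasks).** *Replace every covariance in Theorem 3 by $\sigma^2I$. The same lower bound holds whenever $KN\le e^{c\kappa}$ and $K\le\kappa^{41}$.*

**Theorem 5 (Optimality of 4/5).** *There is a problem of size $\kappa$, depending on $K$, with known covariance $\sigma^2I$, on which*
$$\mathcal R_{K,2}\ge\kappa^{-C}K^{4/5}\quad\text{whenever }K\le e^{c\kappa}.$$

Taking $K$ exponential in $\kappa$ gives the main conclusion.

**Corollary.** *With known dynamics and $N\geq 2$, consider guarantees of the form $\mathcal R_{K,N}\le\mathrm{poly}(M,H,N,A,1/\underline\lambda,1/\beta,\log K)\,K^a$. The least achievable $a$ is $4/5$ if the covariance is known and $1$ if it is unknown.*

These exponents concern bounds that are uniform in $S$, so they do not conflict with state-dependent bounds. Theorem 3 covers every learner, including those that widen the prior. In the problem of Theorem 4, one task leaves excess regret $\kappa^{-C}$ per episode for $e^{c\kappa}$ episodes. By Theorem 1, polynomially many two-episode tasks reduce it below any prescribed inverse polynomial.

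## 5. Details about the Hard Instance

We build a game in which optimal play moves the feature vector by a hidden linear map $T$. Rewards then depend on the task only through the moving average $\theta_h-T\theta_{h+1}$, whose law can be made independent of $T$.

### 5.1 The Hidden Map

Set
$$p=\kappa^{10},\quad d=p^3,\quad b=\kappa^{18},\quad\eta=b^{-1/3},\quad\lambda=\kappa^{-2},\quad\gamma=\kappa^{-43},\quad H_0=\lfloor c_0\kappa/\gamma\rfloor,$$
where $c_0$ is a small constant. The *secret* is $\nu=v^1\otimes v^2\otimes v^3\in\{\pm1\}^d$, for independent uniform $v^1,v^2,v^3\in\{\pm1\}^p$.

Vectors are pairs $x=(x_0,X)\in\mathbb R\times\mathbb R^d$, with inner product
$$\langle x,x'\rangle=x_0x_0'/\lambda+X\cdot X'/d.$$
Features, norms and covariances refer to this inner product. The norms $\|X\|_1$ and $\|X\|_2$ are the usual ones. Define
$$w=(\lambda,\nu),\qquad\alpha=\big(1+\gamma(1+\lambda)\big)^{-1/2},\qquad Tx=\alpha\big(x+\gamma\langle w,x\rangle w\big),$$
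$$\mu=(\mu_0,\nu),\qquad\mu_0=\frac{1-\alpha}{\alpha\gamma}-1=-\frac12+o(1).$$
The map $T$ is self-adjoint, with eigenvalue $1/\alpha$ on $w$ and $\alpha$ on $w^\perp$. Since $\langle w,\mu\rangle=1+\mu_0$,
$$T+T^{-1}=(\alpha+\alpha^{-1})I,\qquad(I-T)\mu=(1-\alpha)(\mu_0-\lambda,\,0).\tag{4}$$
Neither right side depends on the secret.

### 5.2 The Game

**Nodes.** A *node* is a pair $(x,\chi)$ with $\chi\in\{\pm1\}^d$ and $\chi_jX_j=|X_j|$ for all $j$. It is *admissible* if $x_0\in[\frac12,2]$ and $\|X\|_2\le p/1000$.

Sort the coordinates by decreasing $|X_j|$, breaking ties in a fixed way, and cut them into blocks of size $b$. Let $\chi_B$ equal $\chi$ on block $B$ and zero elsewhere. Let $\Psi$ be the orthogonal projection of $\mathbb R^d$ onto the complement of all the $\chi_B$. With $\rho_B=\chi_B\cdot\nu/b$,
$$\nu=\Psi\nu+\sum_B\rho_B\chi_B.\tag{5}$$
The node is *typical* if $|\rho_B|\le\eta$ for all $B$.

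**Queries.** At an admissible node the environment draws a query with two independent parts. Neither depends on $\nu$.

The first part is $(i_1,i_2,i_3,\omega)$. Each $i_a$ is marginally uniform, $|\omega|\le1/1000$, and
$$\mathbb E[\omega\,\nu_{i_1}\nu_{i_2}\nu_{i_3}]=X\cdot\nu/d\quad\text{for every secret.}\tag{6}$$
To construct it, choose $j\in[p]^3$ with probability $1000|X_j|/d$ and choose $l\in[p]^3$ uniformly. Put
$$i_1=(j^1,l^2,l^3),\quad i_2=(l^1,j^2,l^3),\quad i_3=(l^1,l^2,j^3),\quad\omega=\chi_j/1000 .$$
Then $\nu_{i_1}\nu_{i_2}\nu_{i_3}=\nu_j$, which gives (6). By Cauchy–Schwarz, each value of each $i_a$ receives mass at most $1000\,p\|X\|_2/(dp^2)\le1/d$. On the remaining mass, set $\omega=0$ and choose the indices to make their marginals uniform.

The second part is a uniform block $B$ with independent uniform $j_1,\dots,j_4\in B$.

**Actions.** An action consists of signs $y_1,y_2,y_3,z_1,\dots,z_4$ and a number $\hat\rho\in\{2i/b-1:i\in\mathbb Z\}\cap[-\eta,\eta]$. There are $O(\kappa^{12})$ actions. The *truthful* action, available at typical nodes, is
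$$y_a=\nu_{i_a},\qquad z_a=z_a^*:=\chi_{j_a}\nu_{j_a},\qquad\hat\rho=\rho_B.$$
Put $\hat D=x_0+\omega y_1y_2y_3$ and $f(z)=\frac1{12}\big(\sum_{a<a'}z_az_{a'}-z_1z_2z_3z_4\big)$. The action defines $\Delta=(\Delta_0,\Delta X)$ by
$$\Delta_0=\lambda\hat D\Big(1+\frac{f(z)-\hat\rho^2/2+\hat\rho^4/12}{\mu_0}\Big),$$
$$\frac{\Delta X}{d}=\frac1{100}\sum_{a\le3}y_a\Psi e_{i_a}+\frac{\hat D-0.03}{4}\sum_{a\le4}z_a\chi_{j_a}\Psi e_{j_a}+\frac{\hat D\hat\rho}{b}\chi_B .$$
It *creates* the node with vector $x'=x+\gamma\Delta$ and signs $\mathrm{sgn}(X')$. The game stops at an inadmissible node. Write $x^\circ=(1,0)$.

**Lemma 1.** *For small $c_0$ and large $\kappa$, the following hold.*

1. *At an admissible typical node, for every query, the truthful action maximizes $\langle\mu,\Delta\rangle$ with margin at least $1/(2b^2)$. Averaged over the query, it satisfies $\alpha\,\mathbb E x'=Tx$.*
2. *Any fixed node is typical with probability $1-e^{-\Omega(\kappa^2)}$ over $\nu$.*
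3. *Start at $x^\circ$ with any signs and make up to $H_0$ moves by any strategy. All created vectors have norm at most $3\kappa$. With probability $1-e^{-\Omega(\kappa^2)}$, all created nodes are admissible.*
4. *At the node $(x^\circ,\nu)$, every action has $\langle\mu,\Delta\rangle\le\langle\mu,w\rangle-\frac12$.*

## 6. Conclusion

A Gaussian $Q^*$-prior can be learned without dependence on the state space when its covariance is known, at the optimal exponent $4/5$. When the covariance is unknown, exponentially many tasks may be necessary. The covariance matters because it is needed to read optimal actions from correlations between rewards. Natural next questions are efficient computation, task-dependent dynamics, and which structured covariance classes remain learnable.

---

# Appendix

We write $\lesssim$ for inequality up to a universal constant.

## A. Proof of Theorems 1 and 2

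Put $\varepsilon_n=M^{3/2}\underline\lambda^{-1/2}n^{-1/4}$. For a state $s$ in period $l$, let $F_s(\vartheta)=\mathbb E V_l(s;\vartheta+g)$ with $g\sim\mathcal N(0,\Sigma_l^*)$. This function is convex and differentiable. Its gradient is the mean feature of the action that is greedy for $\vartheta+g$. Define
$$D_s(\vartheta)=F_s(\theta_l^*)-F_s(\vartheta)-\nabla F_s(\vartheta)\cdot(\theta_l^*-\vartheta)\ge0 .$$

### A.1 Calibration

**Lemma 2.** *Let $\vartheta$ be the output of Calibrate$(\rho,l)$, and let $s$ be an independent state of period $l$ reached by $\rho$. Then $\mathbb E D_s(\vartheta)\lesssim\varepsilon_n$.*

*Proof.* Write $\Sigma=\Sigma_l^*$, $W(\cdot)=\mathbb E_sV_l(s;\cdot)$, $F=\mathbb E_sF_s$ and $\psi=\nabla F(\theta_l^*)$. Then $\|\psi\|\le1$. Put $\zeta=\Sigma^{1/2}\psi$ and $Y_i=(u_i'-u_i)r_i$.

*The regression is well specified.* The prefix ignores rewards and the dynamics are shared, so the visited states and actions are independent of $\theta$. By (1),
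$$\mathbb E[u_i\mid\theta]=\bar\Phi\,\theta_{l-1}-W(\theta_l)$$
for a fixed row vector $\bar\Phi$. Condition on the pair $(s,a)$ at which $r_i$ is observed. The two episodes are independent given $\theta$, and $u_i'$ is an independent copy of $u_i$. Since $\theta_{l-1},\theta_l,\theta_{l+1}$ are independent,
$$\mathbb E[Y_i\mid s,a]=\mathrm{Cov}\big(W(\theta_l),\Phi_l(s,a)\theta_l\big)=\Phi_l(s,a)\Sigma\psi=x_i^\top\zeta .$$
The second equality is Gaussian integration by parts (Stein's lemma) for the Lipschitz function $W$. Rewards have fourth moments $\lesssim M^2$, so $\mathbb E[Y_i^2\mid s,a]\lesssim M^2$.

*The regression recovers $\zeta$.* Let $x$ be an independent copy of $x_i$. The vector $\psi$ is an average of features at the reached states, so (2) gives $|\zeta^\top v|\le M\,\mathbb E|x^\top v|$ for all $v$. Hence
$$\zeta\zeta^\top\preceq M^2\,\mathbb E xx^\top .$$
Let $G=\sum_ix_ix_i^\top$ and $t=\sqrt n$. Given the design, the squared bias of $\hat\zeta$ is
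$$t^2\zeta^\top(G+tI)^{-2}\zeta\le t\,\zeta^\top(G+tI)^{-1}\zeta\le tM^2\,\mathbb E_x\,x^\top(G+tI)^{-1}x .$$
Since $\|x\|\le1\le t$, we have $(G+tI)^{-1}\preceq2(G+xx^\top+tI)^{-1}$. By exchangeability of $x,x_1,\dots,x_n$, the expected squared bias is at most $2tM^3/(n+1)$. The variance is
$$\lesssim M^2\,\mathrm{tr}\big(G(G+tI)^{-2}\big)\le M^3/t .$$
Thus $\mathbb E\|\hat\zeta-\zeta\|^2\lesssim M^3/\sqrt n$, and $\mathbb E\|\hat\psi-\psi\|\lesssim\varepsilon_n$.

*The gradient step.* The update directions have norm at most $2$ and conditional mean $\nabla F(\vartheta^i)-\hat\psi$. Telescoping $\|\vartheta^i-\theta_l^*\|^2$ gives
$$\mathbb E\big[(\nabla F(\vartheta)-\hat\psi)\cdot(\vartheta-\theta_l^*)\big]\le4/\sqrt n .$$
By convexity, $\mathbb E_sD_s(\vartheta)\le(\nabla F(\vartheta)-\psi)\cdot(\vartheta-\theta_l^*)$. Therefore $\mathbb ED_s(\vartheta)\le4/\sqrt n+2\,\mathbb E\|\hat\psi-\psi\|$. ∎

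### A.2 Estimating and Minimizing the Alignment Loss

**Lemma 3.** *Evaluate$(\Pi)$ satisfies $\mathbb E\sup_{m\in\mathcal B_1}|\hat{\mathcal L}(m)-\mathcal L(m;\Pi)|\lesssim H^2\varepsilon_n$.*

*Proof.* Fix $h$ and condition on the $\vartheta_l$. Averaging (1) over the task and regrouping gives
$$\mathbb E[Z\mid s_h,a_h]=\Phi_h(s_h,a_h)\theta_h^*-\sum_{l>h}\mathbb E\big[F_{s_l}(\theta_l^*)-\Phi_l(s_l,a_l)(\theta_l^*+g_l)\,\big|\,s_h,a_h\big].$$
Since $a_l$ is greedy for $\vartheta_l+g_l$,
$$\mathbb E[\Phi_l(s_l,a_l)(\theta_l^*+g_l)\mid s_l]=F_{s_l}(\vartheta_l)+\nabla F_{s_l}(\vartheta_l)\cdot(\theta_l^*-\vartheta_l).$$
It follows that $Z_i=\phi_i\theta_h^*-\delta_i+\xi_i$, where
$$\delta_i=\sum_{l>h}\mathbb E[D_{s_l}(\vartheta_l)\mid s_h,a_h]\ge0 .$$
Given the sampled pairs, the $\xi_i$ are independent and centered, with variance $\lesssim H^2M$. By Lemma 2, $\mathbb E\delta_i\lesssim H\varepsilon_n$.

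For every $m$,
$$\Big|\hat{\mathcal L}_h(m)-\frac1n\sum_i|\phi_i(m_h-\theta_h^*)|\Big|\le\frac1n\sum_i\delta_i+\max_w\Big|\frac1n\sum_i\mathrm{sgn}(\phi_iw)\xi_i\Big| .$$
There are at most $(n+1)^M$ sign patterns. By symmetrization and the maximal inequality for finitely many Rademacher sums, the last term has mean $\lesssim HM\sqrt{\log n/n}\lesssim H\varepsilon_n$.

By symmetrization and contraction, the expected supremum over $m$ of the difference between $\frac1n\sum_i|\phi_i(m_h-\theta_h^*)|$ and $\mathcal L_h(m;\Pi)$ is $\lesssim n^{-1/2}$. Sum over $h$. ∎

**Lemma 4.** *Algorithm 3 satisfies $\mathbb E\,\mathcal L(\hat m;\Pi(\hat m))\lesssim JH^2\varepsilon_n$.*

*Proof.* Let $e_j$ be the uniform error of $\hat{\mathcal L}^j$. The set $\mathcal C=(1-\frac1n)\theta^*+\frac1n\mathcal B_1$ occupies a fraction $n^{-MH}$ of $\mathcal B_1$. Every alignment loss is at most $2H/n$ on $\mathcal C$.

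A cut through the centroid of a convex body keeps at most a fraction $1-1/e$ of its volume (Grünbaum 1960). So in some round $j$, either the subgradient is zero or a point of $\mathcal C$ is removed. In both cases, some $m'\in\mathcal C$ satisfies
$$\hat{\mathcal L}^j(m^j)\le\hat{\mathcal L}^j(m')\le2H/n+e_j .$$
Hence $\mathcal L(\hat m;\Pi(\hat m))\le2H/n+2\sum_je_j$. Apply Lemma 3. ∎

### A.3 From Alignment to Regret

Let $\Pi_{\mathsf A}$ be the law of the policy that $\mathsf A$ uses in a uniformly chosen episode of a task drawn from the true prior.

**Lemma 5.** *For all $\mathsf A$ and $m\in\mathcal B_1$,*
$$|\mathrm{Reg}_m(\mathsf A)-\mathrm{Reg}_{\theta^*}(\mathsf A)|\le\tilde O\big(N^2HM^{3/2}\beta^{-1/2}\big)\,\mathcal L(m;\Pi_{\mathsf A})+1/K .$$

*Proof.* Run $\mathsf A$ on the tasks $\theta^*+g$ and $m+g$, with the same Gaussian $g$. Put $d_h(s)=\max_a|\Phi_h(s,a)(m_h-\theta_h^*)|$. At any pair $(s,a)$, the two gaps differ by at most $2d_h(s)$. By (1), the two mean rewards differ by at most $d_h(s)+\mathbb E\,d_{h+1}(s')$. By (2), the expected sum of $d_h(s_h)$ over the first run is at most $NM\mathcal L$.

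Use common transitions and internal randomness, and couple the rewards maximally until they first differ. Two Gaussians of variance $\beta$ whose means differ by $t$ are within $|t|/\sqrt\beta$ in total variation. So the runs separate with probability at most $2NM\mathcal L/\sqrt\beta$.

Runs that never separate contribute at most $2NM\mathcal L$ to the difference. In any run, the sum of gaps lies between $0$ and $2NH(1+\max_h\|g_h\|)$. Truncate $\max_h\|g_h\|$ at $\sqrt M+O(\sqrt{\log(NHK)})$. By Gaussian concentration, the excess contributes at most $1/K$. ∎

**Proof of Theorem 2.** Run Algorithm 3 with $n=\lceil K^{4/5}\rceil+1$ and $\Pi(m)=\Pi_{\mathsf A(m)}$. One draw from $\Pi(m)$ is obtained by running $\mathsf A(m)$ on one fresh task. Training uses $O(JH^2n)$ tasks, each with expected regret $\lesssim NH\sqrt M$. This cost is within (3), and it also covers the case where the tasks run out during training.

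Afterwards run $\mathsf A(\hat m)$. By Lemmas 4 and 5, its expected regret per task exceeds $\sup_m\mathrm{Reg}_m(\mathsf A(m))$ by at most
$$\tilde O\big(N^2H^4M^4(\beta\underline\lambda)^{-1/2}K^{-1/5}\big).\qquad∎$$

**Proof of Theorem 1.** For each $h$, consider the finite set of vectors
$$\mathbb E_{s_h\sim\pi,\;a\sim q_h}\big[f(s_h,a)\Phi_h(s_h,a)\big],$$
where $\pi$ is a deterministic Markov policy and $f$ takes values $\pm1$. Take a barycentric spanner, with associated policies $\pi_{h,1},\dots,\pi_{h,M}$, repeating some if necessary. Let $\Pi_0$ be uniform on all $MH$ of these policies.

Choose $f$ to be the sign of $\Phi_h(m_h-\theta_h^*)$ and expand in the spanner. For every $\Pi$ and $m$, this gives
$$\mathcal L_h(m;\Pi)\le\sum_j\mathcal L_h(m;\pi_{h,j})\le MH\,\mathcal L_h(m;\Pi_0).$$

Run Algorithm 3 with $\Pi(m)\equiv\Pi_0$ and the same $n$. By Lemmas 4 and 5, the quantity $e=\sup_{\mathsf A}|\mathrm{Reg}_{\hat m}(\mathsf A)-\mathrm{Reg}_{\theta^*}(\mathsf A)|$ has mean
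$$\tilde O\big(N^2H^5M^5(\beta\underline\lambda)^{-1/2}K^{-1/5}\big).$$
In the remaining tasks, run an algorithm that minimizes $\mathrm{Reg}_{\hat m}$ to within $1/K$. Its excess regret per task is at most $2e+1/K$. Add the training cost. ∎

## B. Proof of Lemma 1

Write $\rho=\rho_B$ for the queried block. By (5), $(\Psi\nu)_j=\nu_j-\chi_j\rho_{B'}$ for $j$ in block $B'$. Hence
$$\langle\mu,\Delta\rangle=\frac1{100}\sum_{a\le3}y_a(\Psi\nu)_{i_a}+\frac{\hat D-0.03}4\sum_{a\le4}z_a(z_a^*-\rho)+\hat D\Big(\mu_0+f(z)+\hat\rho\rho-\frac{\hat\rho^2}2+\frac{\hat\rho^4}{12}\Big).\tag{7}$$

**Part 1.** We have $\hat D\in[0.49,2.01]$. Start from any action and correct its entries in the following order.

- *A wrong $z_a$.* For signs, $|z_2+z_3+z_4-z_2z_3z_4|=2$, so flipping one sign changes $f$ by $1/3$. The correction gains at least $\frac12(\hat D-0.03)(1-\eta)-\hat D/3\ge0.05$.
- *A wrong $\hat\rho$.* Let $t=|\hat\rho-\rho|\ge2/b=2\eta^3$. The correction gains at least $\hat D(t^2/2-\eta^3t/3)\ge\hat Dt^2/3\ge1/(2b^2)$.
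- *A wrong $y_a$.* The total coefficient of $\hat D$ in (7) has magnitude at most $3$, and $\hat D$ changes by at most $0.002$. The correction gains at least $0.02(1-\eta)-0.006\ge0.01$.

This proves the margin.

For the truthful action, (6) gives $\mathbb E\hat D=\langle w,x\rangle=:D$, and $\hat D$ is independent of the second part of the query. Also $\mathbb E[f(z^*)\mid B]=\rho^2/2-\rho^4/12$, so $\mathbb E\Delta_0=\lambda D$. Every queried index is marginally uniform, so by (5),
$$\mathbb E\,\Delta X=0.03\,\Psi\nu+(D-0.03)\Psi\nu+D\sum_B\rho_B\chi_B=D\nu .$$
Thus $\mathbb E\Delta=Dw$, which gives $\alpha\,\mathbb Ex'=Tx$.

**Part 2.** The sum $\chi_B\cdot\nu$ is a polynomial of degree three in independent signs, with second moment $b$. Such a polynomial exceeds $t\sqrt b$ in magnitude with probability at most $\exp(-\frac3{2e}t^{2/3})$ when $t\ge(2e)^{3/2}$ (O'Donnell 2014, Theorem 9.23). Take $t=\eta\sqrt b=\kappa^3$ and sum over the $\kappa^{12}$ blocks.

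**Part 3.** At an admissible node, $|\Delta_0|\le5\lambda$ and $\|\Delta X\|_2\le5d$. So $x_0$ changes by $o(1)$ in total, and every created node has $\|X\|_2\le p$. This gives the norm bound.

We next show that $\|\Psi X\|_1\le2\sqrt b\,\|X\|_2$. The first block contributes at most $\sqrt b\|X\|_2$. In any later block, $|(\Psi X)_j|$ is at most the range of $|X|$ on that block. Since the blocks are sorted, these ranges sum to at most the largest entry of the second block, which is at most $\|X\|_2/\sqrt b$. Multiplying by $b$ proves the claim.

The queried indices and block are marginally uniform. Therefore
$$\mathbb E\max_{\text{actions}}|X\cdot\Delta X|\lesssim\|\Psi X\|_1+\eta\|X\|_1\lesssim(\sqrt b+\eta\sqrt d)\|X\|_2\lesssim\kappa^{19}.$$
Under any strategy, one move raises $\|X\|_2^2$ in conditional mean by at most $O(\gamma\kappa^{19})+25\gamma^2d^2=O(\gamma\kappa^{19})$. Over $H_0$ moves this totals $O(c_0\kappa^{20})$. For small $c_0$, that is less than half of the threshold $10^{-6}\kappa^{20}$.

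Each increment has size $O(\gamma pd)=O(\kappa^{-3})$. By the maximal Azuma inequality, the threshold is crossed with probability at most $\exp\big(-\Omega(\kappa^{40}/(H_0\kappa^{-6}))\big)=e^{-\Omega(\kappa^2)}$.

**Part 4.** Here $\rho_B=1$, $z_a^*=1$, $\Psi\nu=0$ and $\hat D=1$. Since $f\le5/12$, (7) is at most $\mu_0+5/12+\eta$. On the other hand, $\langle\mu,w\rangle=\mu_0+1$. ∎

## C. Proof of Theorems 3 and 4

### C.1 The MDP

Take $H=H_0$. A live state is an admissible node together with a query. Each episode starts at $(x^\circ,\mathbf 1)$ with a fresh query. An action that creates $x'$ has feature $\epsilon x'$, where $\epsilon=1/(3\kappa)$.

If the created node is admissible and $h<H$, then with probability $\alpha$ the next state is that node with a fresh query. Otherwise the episode moves to an absorbing state with zero features. Finitely many states are reachable, and neither the dynamics nor the features depend on $\nu$.

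Put $\sigma=\kappa^{-150}$ and $\theta_h^*=\mu/\kappa$, whose norm is at most $0.6$. The covariance is
$$\Sigma_h^*=\sigma^2\alpha T^{-1}\ \text{ for Theorem 3},\qquad\Sigma_h^*=\sigma^2I\ \text{ for Theorem 4}.$$
The first has eigenvalues $\sigma^2$ and $\alpha^2\sigma^2$, and $1-\alpha^2\le\kappa^{-42}$.

Let $\mathcal G$ be the event that $\|\theta_h-\theta_h^*\|\le\kappa^{-82}$ in all periods and tasks. By Gaussian concentration, it fails with probability at most $KHe^{-\kappa^2/2}=o(1)$. On $\mathcal G$, Lemma 1(1) shows that the truthful action is optimal at every admissible typical node, with gap at least $\epsilon\kappa^{-80}/4$.

By (1), on $\mathcal G$ an action that creates an admissible typical node $x'$ in period $h<H$ has mean reward
$$\epsilon\langle x',Y_h\rangle,\qquad Y_h=\theta_h-T\theta_{h+1}.\tag{8}$$

Call it a *failure* if the initial node or a created node is atypical or inadmissible, or if a live state is reached in period $H$. Let $\mathbb Q_\nu$ be the law of the transcript in the *ideal model*. This model uses (8) for every action at a live state with $h<H$, and mean zero otherwise. On $\mathcal G$, the real and ideal runs can be coupled to agree up to the first failure.

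### C.2 The Ideal Model Hides the Secret

In Theorem 3, the sequence $(Y_h)$ is Gaussian. By (4), its mean does not depend on $\nu$, and
$$\mathrm{Cov}(Y_h)=\sigma^2\alpha(T^{-1}+T)=\sigma^2(1+\alpha^2)I,\qquad\mathrm{Cov}(Y_h,Y_{h+1})=-\sigma^2\alpha I .$$
Covariances at larger lags vanish. Hence $\mathbb Q_\nu$ is one law $\mathbb Q$ for all $\nu$.

In Theorem 4, the law of $(Y_h)$ changes only in that its $H-1$ centered coordinates along $w$ are multiplied by $1/\alpha$. The KL divergence per task is
$$\tfrac{H-1}2\big(\alpha^{-2}-1-\log\alpha^{-2}\big)\le H\gamma^2\le\kappa^{-42}.$$
For $K\le\kappa^{41}$, data processing and Pinsker's inequality give $\mathrm{TV}(\mathbb Q_\nu,\mathbb Q)=o(1)$.

### C.3 Regret

Suppose the transcript has law $\mathbb Q$ and $\nu$ is independent of it. By Lemma 1(2) and (3), the probability of a failure is at most
$$KN\big(\alpha^{H-1}+He^{-\Omega(\kappa^2)}\big).$$
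This is $o(1)$ for $c<c_0/4$, since $\alpha^{H-1}\le e^{-c_0\kappa/4}$. Moreover, in the first period of each episode, $y_1\ne\nu_{i_1}$ with probability $1/2$.

By the coupling and Section C.2, the real joint law of secret and transcript is within $o(1)$ of this product law, in both theorems. So in expectation a fraction $1/2-o(1)$ of the real episodes incurs a gap of at least $\epsilon\kappa^{-80}/4$. The learner's regret, averaged over $\nu$, is at least $KN\epsilon\kappa^{-80}/10$.

The oracle can act greedily for $\theta^*$. Its gap in period $h$ is at most $6\kappa\epsilon\|\theta_h-\theta_h^*\|$. Its regret per episode is therefore
$$O(H\kappa\epsilon\sigma\sqrt M)=O(\epsilon\kappa^{-90}).$$
Subtracting proves both theorems for some $\nu$. ∎

## D. Proof of Theorem 5

We shrink the game to a scale $\epsilon$ and charge for entering it. Information then arrives at rate $\epsilon^4$ per paid visit, while ignorance costs order $\epsilon$ per task.

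### D.1 The MDP

Add a unit coordinate $e_\star$, orthogonal to the others. Put $h_0=3p+1$ and $H=3p+H_0$. In the first $3p$ periods, all features are zero and the learner spells out a guess $\hat\nu$ of the secret, one bit at a time. In period $h_0$ it arrives at the node $(x^\circ,\hat\nu)$ with a fresh query. It then has two options.

- It may *quit*. This action has feature $-10\kappa\epsilon e_\star$ and leads to the absorbing state.
- It may *enter*, by taking an action of the game, with feature $\epsilon x'$. Play continues as in Section C.1, except that the terminating branch of this first move leads to a *toll* state. The toll state has two actions, with features $\pm e_\star$, and both lead to the absorbing state.

Duplicate actions as needed to make the action sets equal in size. The prior mean is $\mu/\kappa$, plus $e_\star/2$ in period $h_0$. The covariance is $\sigma^2I$, with $\sigma$ and $\mathcal G$ as before. On $\mathcal G$, quitting is never the optimal action. Put
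$$\epsilon=K^{-1/5}\kappa^{-C'},\qquad\delta=\frac{\epsilon\gamma}{2\kappa},\qquad\tau=(1-\alpha)\sigma\sqrt{2/\pi},\qquad n_0=\lceil4K\delta/\tau\rceil,$$
where $C'$ is a large constant. In particular, $16\kappa\epsilon\le\tau/2$.

### D.2 Information

Define failure as before, now including an atypical guess node. The ideal model uses (8), with the following additions. By (1), they agree with the real rewards on $\mathcal G$ until a failure.

- The last guessing action has mean reward $-\epsilon\langle x^\circ+\gamma w,\theta_{h_0}\rangle$.
- An entering action has the extra term $-(1-\alpha)|\theta_{h_0+1,\star}|$.
- Quit and toll actions keep their real rewards.

Append to each task's transcript the $\star$-coordinates of its parameters, and condition on them. Their law does not depend on $\nu$. Each ideal reward is then a known quantity, independent of $\nu$, plus
$$o_t=\epsilon\xi_t+\text{standard Gaussian noise}.$$
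Here $\xi_t$ is a centered Gaussian linear functional of the task, determined by the state and action, with variance at most $1$.

A task has at most $2H$ rewards. Given the vector $o$ of earlier values in that task, $o_t$ is Gaussian. Its variance lies in $[1,1+\epsilon^2]$, and its mean has magnitude at most $\epsilon^2\sqrt{2H}\|o\|$. For any two secrets, the conditional KL divergence is therefore $\lesssim\epsilon^4(1+H\|o\|^2)$.

Before the first entry in a task, this divergence is zero. Indeed, the only functional observed by then is $\langle x^\circ+\gamma w,\theta_{h_0}\rangle$, whose law does not depend on $\nu$.

Stop the run when the learner chooses to enter in an $(n_0+1)$th distinct task, before it sees the reward. Since $\log K\le\kappa$, Gaussian tail bounds give $\mathbb E\max_{\text{tasks}}\|o\|^2\le\kappa^{O(1)}$. Fix any secret $\nu_0$. By the chain rule, the stopped transcripts satisfy
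$$\mathrm{KL}(\mathbb Q_{\nu_0}\|\mathbb Q_\nu)\le\kappa^{O(1)}n_0\epsilon^4\le\kappa^{O(1)}(\epsilon^4+K\epsilon^5)=o(1)$$
for large $C'$.

If the transcript has law $\mathbb Q_{\nu_0}$ and $\nu$ is independent of it, failure has probability $o(1)$, as in Section C.3. Pinsker's inequality and the coupling carry this to the real stopped run.

Let $U$ be the number of episodes with a typical guess, and $E$ the number of tasks with an entry. We have shown that, with probability $1-o(1)$,
$$U=2K\quad\text{or}\quad E>n_0.\tag{9}$$

### D.3 Regret

Evaluate the gap of quitting at $\theta=\theta^*$. It lies in $[0,8\kappa\epsilon]$. Let $G(\hat\nu)$ be its average over the query. By Lemma 1(1) and (4), every typical guess satisfies
$$G(\hat\nu)\ge G(\nu)+\delta .$$
The actual gap differs from the gap at $\theta^*$ by at most $O(\kappa\epsilon)\|\theta_{h_0}-\theta_{h_0}^*\|$. The mean $\iota$ of this bound is $o(\delta)$. An oracle that makes the best guess and quits thus has regret at most $\min G+\iota$ per episode.

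Now consider the learner's first entry in a task. The decision to enter is independent of $\theta_{h_0+1,\star}$, and the entering reward depends on this coordinate only through its magnitude. Its sign is therefore still uniform when the toll action is chosen. The expected toll gap of this entry is $(1-\alpha)\mathbb E|\theta_{h_0+1,\star}|=\tau$.

Entering avoids at most $16\kappa\epsilon$ of quitting gaps in a task, and all other gaps are nonnegative. Averaging over $\nu$,
$$\mathbb E_\nu\mathcal R_{K,2}\ge\delta\,\mathbb EU+\frac\tau2\,\mathbb EE-4K\iota .$$
On the event (9), $\delta U+\tau E/2\ge2K\delta$. Hence
$$\mathbb E_\nu\mathcal R_{K,2}\ge(2-o(1))K\delta\ge\kappa^{-C}K^{4/5},$$
and some secret attains this bound. ∎
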